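# THE MODIFIED EXTRAGRADIENT METHOD FOR MONOTONE VARIATIONAL INEQUALITIES WITHOUT THE SOLVABILITY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We extend the theorem of Denisov, Semenov, and Chabak on the subgradient extragradient method with backtracking to problems that may have no solution. The operator is monotone and uniformly continuous on bounded subsets of a Hilbert space. If there is no solution, the displacement of the iterates, divided by the sum of the steps, converges strongly to the least residual vector, and every ball is visited with frequency zero. In finite dimension the iterates then tend to infinity. In every infinite-dimensional space this can fail, even for a Lipschitz operator. When the least residual is attained, we give an error estimate of sharp order and a variant that improves it, for Lipschitz operators, from $n^{-1/2}$ to $n^{-1}$. A second variant converges strongly to the nearest point of least residual whenever such points exist.*

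**Keywords:** *variational inequality, monotone operator, Hilbert space, extragradient method, inconsistent problem, least residual.*

## INTRODUCTION

Saddle point problems, complementarity problems, and many equilibrium models lead to monotone variational inequalities [1]. A basic tool for them is the extragradient method of Korpelevich [2]. Its subgradient version [3, 4] replaces the second projection by a projection onto a half-space. Denisov, Semenov, and Chabak [5] combined this version with the backtracking rule of [6, 7]. Their main theorem gives weak convergence for monotone operators that are uniformly continuous on bounded sets, provided that a solution exists. Recent work gives last-iterate rates for locally Lipschitz operators [8] and line searches for other splitting schemes with continuous operators [9, 10].

Solvability is often unknown in advance. The unsolvable case is well understood for the iterates of a nonexpansive map. The normalized displacements converge strongly to the minimal displacement vector [11]. If the map is averaged, so do the successive differences, and the iterates tend to infinity exactly when there is no fixed point [12]. These facts underlie infeasibility detection in first-order solvers [13]. Park and Ryu [14] showed that the optimal order of the error is $1/n$ when the minimal displacement is attained.

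Less is known for methods of extragradient type. Unboundedness in the absence of solutions is known for a relative-error proximal method [15]. There is also a modified extragradient method whose iterates tend to infinity exactly when there is no solution [16]. The theory of nonexpansive maps does not cover the method of [5]: its step need not be nonexpansive, and its step sizes may tend to zero.

In this paper we describe that method, unchanged, without the solvability assumption (Theorem 1). We then show that the description is sharp (Theorem 2). In infinite dimension, three properties of averaged maps can fail: the order $1/n$, the convergence of differences, and divergence to infinity. A correction for the drift of the iterates restores the first two for Lipschitz operators whose least residual is attained (Theorem 3). Finally, we compute points of least residual (Theorem 4). To our knowledge, these results are new for unsolvable problems.

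## PROBLEM STATEMENT

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$. We write $VI(A,C)$ for the solution set of the problem

$$\text{find } x\in C:\quad (Ax,y-x)\ge 0\quad \forall y\in C. \tag{1}$$

Throughout, we assume only the following:

- $C\subseteq H$ is nonempty, closed, and convex;
- $A:H\to H$ is monotone, and it is bounded and uniformly continuous on every bounded set.

Let $N_C$ be the normal cone operator of $C$, and put $M=A+N_C$. This operator is maximal monotone, its zeros are the solutions of (1), and the closure $W$ of its range is convex [17]. We call $v=P_W0$ the *least residual vector*, where $P$ denotes metric projection. Thus

$$(w-v,v)\ge0,\qquad \|w-v\|^2\le\|w\|^2-\|v\|^2\qquad \forall w\in W. \tag{2}$$

The closed convex set $Z=M^{-1}v$ consists of the minimizers of the residual $\operatorname{dist}(0,Mx)$ over $C$. Problem (1) is solvable exactly when $v=0$ and $Z\ne\varnothing$, and then $Z=VI(A,C)$.

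**Remark 1.** A nonzero $v$ certifies unsolvability, since by (2) it separates the range of $M$ from the origin.

**Auxiliary Information.** We use the following facts from [17].

- The graph of $M$ is sequentially closed under weak convergence of arguments and strong convergence of values.
- The resolvents $J_\lambda=(I+\lambda M)^{-1}$, $\lambda>0$, are defined on $H$ and nonexpansive.
- If $Z\neq\varnothing$, then $(I+\lambda(M-v))^{-1}x\to P_Zx$ strongly as $\lambda\to\infty$.
- A sequence converges weakly if its distance to each point of a nonempty set converges and all its weak cluster points lie in that set (Opial's lemma).

**LEMMA 1** [5, Lemma 2]**.** For $x\in H$, the function $e(\lambda)=\|x-P_C(x-\lambda Ax)\|$ is nondecreasing on $(0,\infty)$, and $e(\lambda)/\lambda$ is nonincreasing.

For positive steps $\lambda_n$, put $\Lambda_n=\sum_{k<n}\lambda_k$. The following trajectories will serve as moving reference points in place of a solution.

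**LEMMA 2.** Let $w\in Mp$. Put $z_0=p$, $z_{n+1}=J_{\lambda_n}z_n$, and $u_n=(z_n-z_{n+1})/\lambda_n\in Mz_{n+1}$. Then $\|u_n\|\le\|w\|$ and $\|z_n-p\|\le\Lambda_n\|w\|$. If $w=v$, then $u_n=v$ and $z_n=p-\Lambda_nv$.

**Proof.** Put $u_{-1}=w$. Monotonicity gives $(u_n-u_{n-1},u_n)\le0$, so $\|u_n\|\le\|u_{n-1}\|$. This proves both bounds. The last assertion follows from (2). ■

## MODIFIED EXTRAGRADIENT ALGORITHM

We first describe a step with two additional parameters, $b_n\in H$ and $\varepsilon_n\ge0$. Fix $\sigma>0$ and $\tau,\theta\in(0,1)$. Given $x_n$, define

$$\xi_n(\lambda)=x_n-\lambda b_n,\qquad y_n(\lambda)=P_C(x_n-\lambda A\xi_n(\lambda)),\qquad d_n(\lambda)=\|\xi_n(\lambda)-y_n(\lambda)\|.$$

Let $\lambda_n$ be the largest of the numbers $\sigma,\sigma\tau,\sigma\tau^2,\dots$ that satisfies

$$\lambda^2\|Ay_n(\lambda)-A\xi_n(\lambda)\|^2\le\theta^2d_n(\lambda)^2+\varepsilon_n^2. \tag{3}$$

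Write $\xi_n,y_n,d_n$ for the values at $\lambda_n$, and put

$$x_{n+1}=P_{T_n}(x_n-\lambda_nAy_n),\qquad T_n=\{z:(x_n-\lambda_nA\xi_n-y_n,z-y_n)\le0\}. \tag{4}$$

**Algorithm 1** [5]

**Initialization.** Choose $\sigma,\tau,\theta$ as above and $x_0\in H$.

**Iteration Step.** Perform (3), (4) with $b_n=0$ and $\varepsilon_n=0$.

**Remark 2.** The search (3) in Algorithm 1 is finite by [5, Lemma 3], whose proof does not use solvability. If $y_n=x_n$, we continue with the resulting constant sequence. For $\varepsilon_n>0$ the search is finite because the left side of (3) is $O(\lambda^2)$.

Define the residuals and their weighted means by

$$w_n=\frac{x_n-x_{n+1}}{\lambda_n},\qquad v_n=\frac{x_0-x_n}{\Lambda_n}=\frac1{\Lambda_n}\sum_{k<n}\lambda_kw_k .$$

**LEMMA 3.** For the step (3), (4), we have $w_n\in My_n$, $v_{n+1}\in W$, and

$$\|x_{n+1}-y_n\|^2\le\lambda_n^2\|Ay_n-A\xi_n\|^2\le\theta^2d_n^2+\varepsilon_n^2. \tag{5}$$

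**Proof.** The vector $a=x_n-\lambda_nA\xi_n-y_n$ belongs to $N_Cy_n$. Projection onto $T_n$ subtracts a nonnegative multiple of $a$. Hence $\lambda_nw_n=\lambda_nAy_n+ta$ with $t\ge0$, so $w_n\in My_n$. Convexity of $W$ gives $v_{n+1}\in W$. Finally, $y_n=P_{T_n}(x_n-\lambda_nA\xi_n)$, so (5) follows from (3) and the nonexpansiveness of $P_{T_n}$. ■

Thus Algorithm 1 is a hybrid proximal extragradient method in the sense of Solodov and Svaiter [18].

## ASYMPTOTIC BEHAVIOR OF ALGORITHM 1

We begin by adapting the basic estimate of [18] to a moving reference point. Put $K=(1+\theta^2)/(1-\theta^2)$.

**LEMMA 4.** Let $(x_n)$ be generated by (3), (4). Let $(z_n)$ be a trajectory from Lemma 2 with the same steps, and put $r_n=\|x_n-z_n\|$. Then

$$r_{n+1}^2+\frac{1-\theta^2}{2}d_n^2\le r_n^2+K\lambda_n^2\|u_n-b_n\|^2+\varepsilon_n^2. \tag{6}$$

**Proof.** We use the identity

$$\|a\|^2-\|a'\|^2=2(a-a',e)+\|a-e\|^2-\|a'-e\|^2 \tag{7}$$

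with $a=x_n-z_n$, $a'=x_{n+1}-z_{n+1}$, and $e=y_n-z_{n+1}$. By monotonicity, $(a-a',e)=\lambda_n(w_n-u_n,y_n-z_{n+1})\ge0$. Moreover,

$$a-e=\xi_n-y_n-\lambda_n(u_n-b_n),\qquad a'-e=x_{n+1}-y_n.$$

With $h=\lambda_n\|u_n-b_n\|$, inequality (5) gives

$$r_{n+1}^2\le r_n^2-(d_n-h)^2+\theta^2d_n^2+\varepsilon_n^2.$$

It remains to use $2d_nh\le\frac{1-\theta^2}{2}d_n^2+\frac{2}{1-\theta^2}h^2$. ■

**LEMMA 5.** Suppose that, along a subsequence, $x_n$ is bounded, $b_n\to0$, and $d_n\to0$. Then $w_n\to0$ along this subsequence, and the weak cluster points of this subsequence of $(x_n)$ solve (1).

**Proof.** All trial points of the subsequence lie in one bounded set. Let $e_n$ be the function of Lemma 1 for $x=x_n$. By uniform continuity,

$$|d_n(\lambda)-e_n(\lambda)|\le\lambda\big(\|b_n\|+\|A\xi_n(\lambda)-Ax_n\|\big)=\lambda\,o(1)$$

uniformly in $\lambda\in(0,\sigma]$.

We claim that $d_n/\lambda_n\to0$. This is clear along the indices with $\lambda_n=\sigma$. For the other indices, the step $\lambda_n'=\lambda_n/\tau$ was rejected. Lemma 1 gives $e_n(\lambda_n')\le e_n(\lambda_n)/\tau\to0$, so $d_n(\lambda_n')\to0$. The rejection and uniform continuity imply

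$$\theta d_n(\lambda_n')/\lambda_n'<\|Ay_n(\lambda_n')-A\xi_n(\lambda_n')\|\to0.$$

Hence $e_n(\lambda_n)/\lambda_n\le e_n(\lambda_n')/(\tau\lambda_n')\to0$, which proves the claim.

By (5), $\|w_n-b_n\|\le d_n/\lambda_n+\|Ay_n-A\xi_n\|\to0$. Since $x_n-y_n\to0$ and $w_n\in My_n$, closedness of the graph completes the proof. ■

We can now state the main result. The weak convergence in (a) is the theorem of [5].

**THEOREM 1.** The sequences generated by Algorithm 1 have the following properties.

(a) If $VI(A,C)\ne\varnothing$, then $(x_n)$ and $(y_n)$ converge weakly to a solution, and $w_n\to0$.

(b) If $VI(A,C)=\varnothing$, then $\Lambda_n\to\infty$ and $v_n\to v$ strongly. For every $r>0$, the set $\{n:\|x_n\|\le r\}$ has density zero.

(c) If $VI(A,C)=\varnothing$, and either $v\ne0$ or $\dim H<\infty$, then $\|x_n\|\to\infty$.

(d) If $Z\ne\varnothing$ and $R=\operatorname{dist}(x_0,Z)$, then for all $n\ge1$

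$$\|v_n-v\|\le\frac{2R}{\Lambda_n}+\|v\|\sqrt{\frac{K\sigma}{\Lambda_n}}. \tag{8}$$

**Proof.** For any $p$ and $w\in Mp$, Lemmas 2 and 4 give

$$r_n^2+\frac{1-\theta^2}{2}\sum_{k<n}d_k^2\le r_0^2+K\sigma\|w\|^2\Lambda_n. \tag{9}$$

(a) For a solution $p$, take $w=0$, so that $z_n=p$. By (6), $\|x_n-p\|$ is nonincreasing and $d_n\to0$. Apply Lemma 5 and Opial's lemma.

(d) Take $p=P_Zx_0$ and $w=v$. Then

$$\Lambda_n(v_n-v)=(x_0-p)-(x_n-z_n), \tag{10}$$

and (8) follows from (9).

(b) The equality $d_n=0$ would make $x_n$ a solution. Together with Lemma 5, this shows that

$$\inf\{d_n:\|x_n\|\le r\}>0\qquad\text{for every } r. \tag{11}$$

If $(\Lambda_n)$ were bounded, then (9) and Lemma 2 would give a bounded sequence $(x_n)$ with $d_n\to0$, contrary to (11). Thus $\Lambda_n\to\infty$.

For every $w$ in the range of $M$, Lemma 2 gives

$$\|v_n\|\le\|w\|+(r_0+r_n)/\Lambda_n. \tag{12}$$

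The last term tends to zero by (9). Hence $\limsup\|v_n\|\le\|v\|$, and (2) yields $v_n\to v$.

If $v\ne0$, then $\|x_n-x_0\|=\Lambda_n\|v_n\|\to\infty$. If $v=0$, then $\|w\|$ in (9) can be taken arbitrarily small. Since $\Lambda_n\le\sigma n$, we get $n^{-1}\sum_{k<n}d_k^2\to0$. The density assertion now follows from (11).

(c) Only the case $\dim H<\infty$ remains. After a translation, $x_0=0$. Suppose that $\|x_N\|\le r$ for infinitely many $N\geq 1$, and consider only these $N$.

The set $C_N=\operatorname{conv}\{y_0,\dots,y_{N-1}\}\subseteq C$ is compact, so there is a point $q_N\in VI(A,C_N)$ [1]. For $k<N$,

$$(w_k,y_k-q_N)\ge(Ay_k,y_k-q_N)\ge(Aq_N,y_k-q_N)\ge0.$$

Apply (7) with $a=x_k-q_N$, $a'=x_{k+1}-q_N$, and $e=y_k-q_N$. By (5),

$$\|x_{k+1}-q_N\|^2+(1-\theta^2)d_k^2\le\|x_k-q_N\|^2\qquad(k<N).$$

Put $\rho_N=\|q_N\|$. It follows that

$$\rho_N-r\le\|x_k-q_N\|\le\rho_N\qquad(k\le N). \tag{13}$$

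By (b), $(x_k)$ is unbounded, so $\rho_N\to\infty$. Passing to a subsequence, we may assume that $q_N/\rho_N\to q$ with $\|q\|=1$.

For fixed $k$ we have $\|x_k-q_N\|-\rho_N\to-(x_k,q)$. Thus (13) gives $(x_k,q)\le r$ for every $k$. For large $N$ and $k<N$ we also have

$$(1-\theta^2)d_k^2\le\rho_N^2-(\rho_N-r)^2\le2r\rho_N.$$

Since $q_N\in C_N$ and $\|x_k-y_k\|=d_k$, we conclude that

$$(q_N,q)\le r+\sqrt{2r\rho_N/(1-\theta^2)}=o(\rho_N).$$

This contradicts $(q_N,q)/\rho_N\to1$. ■

## SHARPNESS OF THEOREM 1

We show that the order of (8) cannot be improved and that the restriction in (c) cannot be dropped. As in [19], we prescribe a trajectory and extend the operator by Kirszbraun's theorem: a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

For a sequence $(\alpha_n)$ in a Hilbert space, put $\omega_n=\alpha_n-\alpha_{n+1}$. We say that the sequence has *defects* $\delta_n\ge0$ if, for all $n$ and $m$,

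$$(\omega_n-\omega_m,\alpha_{n+1}-\alpha_{m+1})\ge-\delta_n-\delta_m,\qquad\|\omega_{n+1}-\omega_n\|^2\le\delta_n. \tag{14}$$

Defects add under orthogonal sums of sequences. In this section, $\dim H=\infty$, $C=H$, and $c=\theta^2/300$.

**LEMMA 6.** Let $(\alpha_n)_{n\ge0}$ lie in a separable Hilbert space $E$, with $\omega_n\ne0$ and defects $c^2\|\omega_n\|^2$. Identify $E\oplus\ell_2$ with a subspace of $H$, and choose pairwise orthogonal $F_n\in\ell_2$ with $\|F_n\|=\theta\|\omega_n\|/4$. Then there is a monotone Lipschitz operator $A$ for which Algorithm 1 has $\lambda_n=\sigma$ and $x_n=(\alpha_{n+1},F_n)$ for all $n$.

Suppose also that $w\in E$ satisfies $\|w\|\le\|\omega_n\|$ and $(\omega_n-w,\alpha_{n+1})\ge-c^2\|\omega_n\|^2$ for all $n$. Then we can arrange that $A0=(w,0)/\sigma$.

**Proof.** Put $t_n=\|\omega_n\|$, so that $|t_{n+1}-t_n|\le ct_n$. Define

$$Gx_n=(\omega_n,F_n+F_{n+1}),$$

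$$y_n=x_n-Gx_n=(\alpha_{n+2}+\omega_{n+1}-\omega_n,\,-F_{n+1}),$$

$$Gy_n=x_n-x_{n+1}=(\omega_{n+1},F_n-F_{n+1}).$$

Take two different points $x\in\{x_n,y_n\}$ and $x'\in\{x_m,y_m\}$. By (14), the first components contribute at least $-3c(t_n^2+t_m^2)$ to $(Gx-Gx',x-x')$. The second components contribute:

- $\|F_n\|^2$ for the pair $x_n,x_{n+1}$;
- $2\|F_{n+1}\|^2$ for the pair $x_n,y_n$;
- at least the sum of the squared norms of the second components of $x$ and $x'$ for every other pair.

Each of these quantities is at least $\theta^2(t_n^2+t_m^2)/48$. Since $\|Gx\|\le2t_n$ and $\|Gx'\|\le2t_m$, we obtain

$$(Gx-Gx',x-x')\ge\frac{\theta^2}{100}(t_n^2+t_m^2)\ge\frac{\theta^2}{800}\|Gx-Gx'\|^2. \tag{15}$$

Under the additional hypothesis, put $G0=(w,0)$. For $x'=0$ the two contributions are at least $-3ct_n^2$ and $\min(\|F_n\|^2,\|F_{n+1}\|^2)$, while $\|Gx-G0\|^2\le8t_n^2$. Thus (15) holds with $t_m$ replaced by zero.

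By (15), $I-(\theta^2/400)G$ is nonexpansive on the prescribed points. A nonexpansive extension of this map defines a monotone Lipschitz extension of $G$. Put $A=G/\sigma$. The first trial step is always accepted, because

$$\|Gx_n-Gy_n\|^2\le c^2t_n^2+4\|F_{n+1}\|^2\le\theta^2t_n^2\le\theta^2\|x_n-y_n\|^2.$$

Since $T_n=H$, the algorithm generates the prescribed points. ■

The speed of a proximal trajectory cannot increase. The next lemma shows that small defects allow a sequence to start from rest and reach unit speed.

**LEMMA 7.** There is a constant $B=B(c)$ with the following property. For every integer $\ell\ge1$ and every $\varepsilon>0$, there are an integer $\ell'\ge\ell$ and a sequence $(\alpha_n)_{n\in\mathbb Z}$ in $L_2(\mathbb R)$ such that:

- $\alpha_n=0$ for $n\le-\ell'$;
- $\|\omega_n\|\ge1$ for $-\ell\le n<0$;
- $\|\alpha_n\|\le B$ for $n\ge0$, and $\alpha_n\to0$ as $n\to+\infty$;
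- the sequence has defects $\frac{c^2}{2}\|\omega_n\|^2+\varepsilon\mathbf 1_{\{n<0\}}$.

**Proof.** Let $\kappa>0$ be small and $\Psi>\ell$ large. All constants in $O(\cdot)$ below are absolute.

Translates of a Gaussian give a smooth curve $g$ in $L_2(\mathbb R)$ with $(g(\varphi),g(\tilde\varphi))=e^{-(\varphi-\tilde\varphi)^2}$. It satisfies $\|g\|=1$, $(g,g')=0$, $\|g'\|^2=2$, and $\|g''\|^2=12$.

Let $q$ be the continuous function that equals $1/\kappa$ on $(-\infty,0]$, has slope $1$ on $[0,\ell]$, and has slope $1+\kappa$ on $[\ell,\infty)$. Define $f$ by $f'=f/q$ and $f(0)=q(0)$, and put $S=f/q$. Then $S'/S=(1-q')/q$. Hence $S(\varphi)=e^{\kappa\varphi}$ for $\varphi\le0$, $S=1$ on $[0,\ell]$, and $S$ decreases to zero on $[\ell,\infty)$.

Let $\chi$ equal $1$ up to $\Psi$, vanish from $\Psi+q(\Psi)$ on, and be affine in between. Then $\zeta=\chi+q\chi'$ takes values in $[-3,1]$. Put

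$$X=\chi fg/\kappa,\qquad U=S(\zeta g/q+\chi g'),\qquad \eta=S\,\mathbf 1_{(\Psi,\infty)}.$$

Let $\varphi(t)$ solve $\dot\varphi=-\kappa/q(\varphi)$ with $\varphi(0)=0$. Then $\frac{d}{dt}X(\varphi(t))=-U(\varphi(t))$ almost everywhere. We take $\alpha_n=X(\varphi(n))$.

*The continuous estimate.* Tildes denote values at a second point $\tilde\varphi$. Put $\Delta=\varphi-\tilde\varphi$ and $\mu=\min(\Delta^2,1)$. Direct calculation gives

$$\kappa(U-\tilde U,X-\tilde X)=S^2\chi\zeta+\tilde S^2\tilde\chi\tilde\zeta-S\tilde Se^{-\Delta^2}\Big[\zeta\tilde\chi\frac{\tilde q}{q}+\tilde\zeta\chi\frac q{\tilde q}+2\chi\tilde\chi\Delta(q-\tilde q)\Big].$$

The function $q$ is nondecreasing, $(1+\kappa)$-Lipschitz, and at least $1/\kappa$. For small $\kappa$, the bracket is therefore at most

$$2+\frac{(q-\tilde q)^2}{q\tilde q}+2\Delta(q-\tilde q)\le2+2\Delta^2+3\kappa\Delta^2.$$

Also $1-e^{-\Delta^2}(1+\Delta^2)\ge\mu^2/4$ and $\Delta^2e^{-\Delta^2}\le\mu$. Consequently,

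$$\kappa(U-\tilde U,X-\tilde X)\ge(S-\tilde S)^2+S\tilde S(\mu^2/2-3\kappa\mu)-4(\eta^2+\tilde\eta^2).$$

The curve $V=g/q+g'$ satisfies $\sqrt2\le\|V\|\le2$ and has Lipschitz constant $O(1)$. Since $U=SV+O(\eta)$,

$$\|U-\tilde U\|^2=O\big((S-\tilde S)^2+S\tilde S\mu+\eta^2+\tilde\eta^2\big).$$

Completing the square gives $\mu^2/(2\kappa)-O(\mu)\ge-O(\kappa)$. Thus, for small $\kappa$,

$$(U-\tilde U,X-\tilde X)-\tfrac12\|U-\tilde U\|^2\ge-O(\kappa)S\tilde S-O(\kappa^{-1})(\eta^2+\tilde\eta^2). \tag{16}$$

*Discretization.* The inner product in (14) equals

$$\tfrac12\big(\|\alpha_n-\alpha_m\|^2-\|\alpha_{n+1}-\alpha_{m+1}\|^2-\|\omega_n-\omega_m\|^2\big).$$

By Jensen's inequality, it is at least the integral over $t\in[0,1]$ of the left side of (16), evaluated at $\varphi(n+t)$ and $\varphi(m+t)$.

Let $S_n$ and $V_n$ be the values at $\varphi(n)$. Put $\eta_n=S(\Psi)$ if $\varphi(n)>\Psi$, and $\eta_n=0$ otherwise. Since $-\kappa^2\le\dot\varphi<0$, for $t\in[n,n+2]$ we have $\eta(\varphi(t))\le\eta_n$, $S(\varphi(t))=S_n(1+O(\kappa^2))$, and

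$$U(\varphi(t))=S_nV_n+O(\kappa^2S_n+\eta_n).$$

For small $\kappa$ this gives

$$S_n\le\|\omega_n\|+O(\eta_n),\qquad\|\omega_{n+1}-\omega_n\|=O(\kappa^2S_n+\eta_n).$$

Together with (16), these estimates give defects $O(\kappa)\|\omega_n\|^2+O(\kappa^{-1})\eta_n^2$.

Fix $\kappa$, depending only on $c$, so that the first coefficient is at most $c^2/2$. Then choose $\Psi$ so that the second term is at most $\varepsilon$. That term vanishes for $n\ge-\ell$.

For $-\ell\le n<0$ we have $S_n=1$ and $\eta_n=0$, so $\|\omega_n\|\ge1$. For $n\ge0$ we have $\|\alpha_n\|=\kappa^{-2}e^{-\kappa^3n}$. Finally, $\varphi(t)\to\infty$ as $t\to-\infty$, so $\alpha_n=0$ for all sufficiently negative $n$. ■

**THEOREM 2.** Let $\dim H=\infty$ and $C=H$, and fix any parameters $\sigma,\tau,\theta$. Each of the following occurs in Algorithm 1 for some monotone Lipschitz operator and some starting point.

(a) $Z\ne\varnothing$ and $\lambda_n\equiv\sigma$, but $\|v_n-v\|\ge1/(\sigma\sqrt n)$ and $\|w_n-v\|\ge1/\sigma$ for all $n\ge1$.

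(b) $VI(A,C)=\varnothing$, but $(x_n)$ has a bounded subsequence.

**Proof.** (a) Let $(e_j)$ be the standard basis of $\ell_2$. In $E=\mathbb R\oplus\ell_2$, take

$$\alpha_n=(-2n/c,\;e_1+\dots+e_n),\qquad w=(2/c,0).$$

The inner product in (14) is $-1$ for $n\ne m$. Also $\|\omega_{n+1}-\omega_n\|^2=2$, $(\omega_n-w,\alpha_{n+1})=-1$, and $c^2\|\omega_n\|^2\ge4$. Thus both parts of Lemma 6 apply.

The iterates are unbounded and $v_n\to(w,0)/\sigma=A0$. By Theorem 1, $v=A0$, so $0\in Z$. The coordinates along the vectors $e_j$ give both lower bounds.

(b) We take an orthogonal sum of slower and slower plane rotations, as in Edelstein's example of an isometry without fixed points [20], and of sequences from Lemma 7, which we call *pulses*. The $k$th rotation covers the defect needed to start the $k$th pulse. That pulse covers the defects needed to return all earlier rotations to their starting points at a time $N_k$.

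*Parameters.* Put $N_0=0$. For $k=1,2,\dots$, put

$$s_k=\frac{c\,2^{-k}}{20(N_{k-1}+1)}.$$

Apply Lemma 7 with $\varepsilon=2^{-k}c^2s_k^2/16$ and $\ell=1+\max_{j<k}\ell_j$, where the empty maximum is zero. Choose an even $N_k>N_{k-1}+\ell'+1$, and shift this pulse so that its time $0$ becomes $N_k$. Define

$$\nu_k=\tan(2\pi/N_k),\qquad\rho_k=s_k/\nu_k,\qquad\ell_k=\lceil\nu_k^{-2}\rceil,$$

$$\gamma_k=(1-i\nu_k)^{-1}=\cos(2\pi/N_k)\,e^{2\pi i/N_k}.$$

We take $N_k$ so large that $0<\nu_k\le c/2$, $\rho_k\ge k$, and the earlier pulses have total norm at most $1$ from time $N_k$ on. Note that $1-\pi\nu_k\le\gamma_k^{N_k}\le1$.

*Rotations.* The $k$th rotation is the sequence $z_n-\rho_k$ in $\mathbb C=\mathbb R^2$, where

$$z_0=\rho_k,\qquad z_{n+1}=\gamma_k(z_n+h_n).$$

The control $h_n$ vanishes except in the windows $N_j-\ell_k\le n<N_j$ with $j>k$. There we put

$$h_n=\gamma_k^{\,n-N_j}\big(\rho_k-\gamma_k^{\ell_k}z_{N_j-\ell_k}\big)/\ell_k .$$

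The $j$th window starts after time $N_{j-1}+1$, and the control gives $z_{N_j}=\rho_k$. Hence $|z_n|\le\rho_k$ at the start of every window. Since $|\gamma_k|^{-\ell_k}\le3$, we get

$$|h_n|\le6\rho_k/\ell_k\le6\rho_k\nu_k^2,\qquad |z_n|\le7\rho_k.$$

The increments of this sequence satisfy

$$\omega_n=-i\nu_kz_{n+1}-h_n,\qquad\omega_{n+1}=\gamma_k(\omega_n+h_n-h_{n+1}).$$

The inner product in (14) is therefore at least $-14\rho_k(|h_n|+|h_m|)$, and

$$|\omega_{n+1}-\omega_n|\le\nu_k|\omega_n|+|h_n|+|h_{n+1}|.$$

So the rotation has defects $\frac{c^2}2|\omega_n|^2$, increased by $100s_k^2$ when $N_j-\ell_k-1\le n<N_j$ for some $j>k$. For $n<N_k$ it satisfies $s_k/2\le|\omega_n|\le s_k$.

*The sum.* Now let $(\alpha_n)_{n\geq0}$ be the orthogonal sum of all rotations and pulses, and let $\omega_n$ denote its increments. For $n\le N_{k-1}+1$, the $k$th pulse vanishes and the $k$th rotation has norm at most $ns_k\le2^{-k}$. Thus the sum is well defined. Its defects have three parts.

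- The terms proportional to the squared increments add up to $c^2\|\omega_n\|^2/2$.
- The term $2^{-k}c^2s_k^2/16$ of the $k$th pulse occurs only for $n<N_k$, when $\|\omega_n\|\ge s_k/2>0$. These terms add up to at most $c^2\|\omega_n\|^2/4$.
- The control terms add up to at most $100\sum_ks_k^2\le c^2/4$. By the choice of $\ell$, they occur only when some pulse gives $\|\omega_n\|\ge1$.

Hence Lemma 6 applies.

At the times $N_k$ and $N_k+1$, the $j$th rotation has norm at most $s_j$ for $j<k$, at most $(\pi+1)s_k$ for $j=k$, and at most $2^{-j}$ for $j>k$. The pulses have total norm at most $B+1$. Therefore $\alpha_{N_k+1}$ and $\omega_{N_k}$ are bounded in $k$, and so is $x_{N_k}$.

At time $N_k/2$, the $k$th rotation has norm at least $\rho_k\ge k$. Thus $(x_n)$ is unbounded, and $VI(A,C)=\varnothing$ by Theorem 1(a). ■

## VARIANTS OF ALGORITHM 1 FOR THE LEAST RESIDUAL PROBLEM

The slow term in (8) appears because the test in Algorithm 1 admits errors proportional to the whole displacement, including the drift $\lambda_nv$. We use $b_n$ to subtract an estimate of this drift. We also allow an absolute tolerance, an idea taken from universal gradient methods [21].

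**Algorithm 2**

**Initialization.** Choose $\sigma,\tau,\theta,x_0$ as before. Choose numbers $\varepsilon_n>0$ with $\sum\varepsilon_n=\infty$ and $\bar\varepsilon^{\,2}=\sum\varepsilon_n^2<\infty$.

**Iteration Step.** Perform (3), (4) with $b_n=(x_0-x_n)/(\Lambda_n+\sigma)$.

Each trial uses one projection onto $C$ and two values of $A$.

**THEOREM 3.** The sequences generated by Algorithm 2 have the following properties.

(a) In all cases, $\Lambda_n\to\infty$ and $v_n\to v$ strongly.

(b) If $Z\ne\varnothing$ and $R=\operatorname{dist}(x_0,Z)$, then $\sum\lambda_n^2\|w_n-v\|^2<\infty$ and

$$\|v_n-v\|\le(1+2e^{2K})\,\frac{R+\sigma\|v\|+\bar\varepsilon}{\Lambda_n}\qquad(n\ge1). \tag{17}$$

(c) If $VI(A,C)\ne\varnothing$, then $(x_n)$ and $(y_n)$ converge weakly to a solution.

**Proof.** Put $a_n=\lambda_n/(\Lambda_n+\sigma)$. Since $\lambda_n\le\sigma$,

$$\sum_n a_n^2\le2\sigma\sum_n\Big(\frac1{\Lambda_n+\sigma}-\frac1{\Lambda_{n+1}+\sigma}\Big)\le2.$$

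(a) For any trajectory from Lemma 2, we have $\lambda_n\|u_n-b_n\|\le a_n(r_0+r_n)+2\lambda_n\|w\|$. Hence (6) gives

$$r_{n+1}^2+r_0^2\le(1+4Ka_n^2)(r_n^2+r_0^2)+8K\sigma\lambda_n\|w\|^2+\varepsilon_n^2.$$

Iterating, we obtain $r_n^2=O(1+\Lambda_n)$.

Suppose that $(\Lambda_n)$ is bounded. Then $(x_n)$, $(b_n)$, and all trial points are bounded. The left side of (3) is then at most $\lambda^2D^2$ for some constant $D>0$. Hence $\lambda_n\ge\min(\sigma,\tau\varepsilon_n/D)$, so $\sum\lambda_n=\infty$, a contradiction. Thus $\Lambda_n\to\infty$, and (12) and (2) give $v_n\to v$.

(b) Take $p\in Z$ and $w=v$, and put $Q=r_0+\sigma\|v\|$. By (10), $\lambda_n\|b_n-v\|\le a_n(Q+r_n)$. Now (6) gives

$$r_{n+1}^2+Q^2+\frac{1-\theta^2}2d_n^2\le(1+2Ka_n^2)(r_n^2+Q^2)+\varepsilon_n^2.$$

Therefore $r_n^2\le e^{4K}(r_0^2+Q^2+\bar\varepsilon^{\,2})$, the sequence $(r_n)$ converges, and $\sum d_n^2<\infty$. Taking $p=P_Zx_0$ and using (10), we obtain (17). By (5),

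$$\lambda_n\|w_n-v\|\le2d_n+\varepsilon_n+a_n(Q+r_n),$$

and the right side is square summable.

(c) Here $v=0$. By the proof of (b), $\|x_n-p\|$ converges for every solution $p$, and $d_n\to0$. Also $b_n\to0$, because $(x_n)$ is bounded and $\Lambda_n\to\infty$. Apply Lemma 5 and Opial's lemma. ■

**Remark 3.** Let $Z\ne\varnothing$. If $A$ is $L$-Lipschitz, then $\lambda_n\ge\min(\sigma,\tau\theta/L)$. Algorithm 2 then gives $\|v_n-v\|=O(1/n)$ and $w_n\to v$, in contrast to Theorem 2(a).

More generally, suppose that $\|Ax-Ay\|\le L(\|x-y\|+\|x-y\|^\beta)$ on $H$, with $0<\beta\le1$. Take $\varepsilon_n=(n+3)^{-1/2}/\ln(n+3)$. Since $(\theta d)^\beta\varepsilon_n^{1-\beta}\le\max(\theta d,\varepsilon_n)$ for $d\geq0$, every $\lambda\le\theta\varepsilon_n^{1-\beta}/(2L)$ passes the test (3). Hence (17) gives

$$\|v_n-v\|=O\big(n^{-(1+\beta)/2}(\ln n)^{1-\beta}\big),$$

although the algorithm uses neither $L$ nor $\beta$.

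It remains to find the points of $Z$ themselves. Generalized solutions of this kind were studied in [22, 23]. We combine (17) with Tikhonov regularization, so that the error in $v$ decays faster than the regularization parameter.

**Algorithm 3**

**Initialization.** Start Algorithm 2 at $x_0$.

**Iteration Step.** For $k=1,2,\dots$, continue Algorithm 2 until $\Lambda_n\ge k^2$, and put $\bar v_k=v_n$. Apply Algorithm 1, from any starting point, to the set $C$ and the operator

$$A_kx=Ax-\bar v_k+(x-x_0)/k.$$

Stop at its first pair $(y_j,w_j)$ with $\|w_j\|\le k^{-2}$, and denote this pair by $(p_k,\bar w_k)$.

**THEOREM 4.** Every step of Algorithm 3 is finite, and $\operatorname{dist}(0,Mp_k)\to\|v\|$. If $Z\ne\varnothing$, then $p_k\to P_Zx_0$ strongly. If $Z=\varnothing$, then $\|p_k\|\to\infty$.

**Proof.** The regularized problem has the solution $J_k(x_0+k\bar v_k)$. Finiteness therefore follows from Theorems 3(a) and 1(a). By Lemma 3,

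$$\bar u_k:=\bar v_k+\bar w_k-(p_k-x_0)/k\in Mp_k,$$

that is, $p_k=J_k(x_0+k\bar v_k+k\bar w_k)$. Put $q_k=J_k(x_0+kv)=(I+k(M-v))^{-1}x_0$. Then

$$\|p_k-q_k\|\le k\|\bar v_k-v\|+1/k. \tag{18}$$

For $w\in Mp$ we have $p=J_k(p+kw)$, so $\|q_k-p\|\le\|x_0-p\|+k\|w-v\|$. Since $w$ can be taken arbitrarily close to $v$, it follows that $q_k/k\to0$. By (18) and Theorem 3(a), $p_k/k\to0$. Thus $\bar u_k\to v$, which proves the assertion about the residual.

If $Z\ne\varnothing$, then $\|\bar v_k-v\|=O(k^{-2})$ by (17). Hence (18) gives $p_k-q_k\to0$, while $q_k\to P_Zx_0$.

Finally, since $\bar u_k\to v$, every weak cluster point of $(p_k)$ lies in $Z$. If $Z=\varnothing$, the sequence therefore has no bounded subsequence. ■

## CONCLUSIONS

We have described the modified extragradient method for monotone operators that are uniformly continuous on bounded sets, without assuming that a solution exists. In finite dimension, its iterates either converge to a solution or tend to infinity. In infinite dimension, the iterates for an unsolvable problem can return to a ball infinitely often, but only with frequency zero. For every unsolvable problem, the normalized displacements converge strongly to the least residual vector.

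When that vector is attained, the error is $O(\Lambda_n^{-1/2})$, and this order is sharp. The drift correction reduces it to $O(\Lambda_n^{-1})$, and an additional regularization yields the nearest point of least residual. These estimates are stated in terms of the sum of the steps. Converting them into iteration counts requires a lower bound on the steps, such as those in Remark 3.
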